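# Primal-dual splitting schemes with outdated iterates: a scalar convergence test and the price of delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [*The operator splitting schemes revisited*, F. Xue, arXiv:2302.09500], two variants of the primal-dual hybrid gradient method appear in which neither proximal step sees the newest iterate of the other. They are left without a convergence guarantee. We study all schemes in which each proximal step reads a fixed affine combination of recent iterates of the other variable. For small step sizes, such a scheme solves every convex problem with a saddle point if and only if it solves $\min_x\max_p xp$, and its ergodic primal-dual gap is then $\mathcal O(1/k)$. The two variants fail for every step size, but they converge for small steps once their linear prediction is made quadratic. We also characterize the schemes that solve all monotone inclusions. Under a round-trip delay $D$, the best step size has order $1/D$ for convex problems and $1/D^2$ for inclusions.

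## 1 Introduction

We consider the problem $\min_x f(x)+g(Ax)$ in its primal-dual form
$$
\min_{x\in\mathbb R^N}\max_{p\in\mathbb R^M}\ \mathcal L(x,p):=f(x)+\langle Ax|p\rangle-g^*(p),\tag{1}
$$
where $f,g$ are proper, lower semi-continuous and convex, and a saddle point exists. The primal-dual hybrid gradient method (PDHG) [2] updates $x$ first, and passes $2x^{k+1}-x^k$ to the dual step. It is a proximal point algorithm in a suitable metric [3], and many related schemes are analyzed from this viewpoint in [1].

By moving the parameters of two Lagrangian schemes outside their convergence regions, Xue [1, Sect. 3.2] arrives, up to the naming of the metrics, at
$$
\begin{aligned}
x^{k+1}&=\mathrm{prox}_f^{\mathbf M}\big(x^k-\mathbf M^{-1}A^\top p^k\big),\\
p^{k+1}&=\mathrm{prox}_{g^*}^{\mathbf\Gamma}\big(p^k+\mathbf\Gamma^{-1}A(2x^k-x^{k-1})\big),
\end{aligned}\tag{2}
$$
and at its mirror image, in which $p$ is extrapolated. Both are called "illogical and weird" there, because the dual step ignores $x^{k+1}$. Yet this is what allows the two steps to run in parallel, and it is unavoidable when communication is slow. We therefore consider the family
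$$
\begin{aligned}
x^{k+1}&=\mathrm{prox}_f^{\mathbf M}\Big(x^k-\mathbf M^{-1}A^\top\textstyle\sum_{j=0}^J\beta_jp^{k+1-j}\Big),\\
p^{k+1}&=\mathrm{prox}_{g^*}^{\mathbf\Gamma}\Big(p^k+\mathbf\Gamma^{-1}A\textstyle\sum_{j=0}^J\alpha_jx^{k+1-j}\Big).
\end{aligned}\tag{3}
$$
The real weights satisfy $\sum\alpha_j=\sum\beta_j=1$ and $\alpha_0\beta_0=0$, the latter making (3) explicit. We call $(\alpha,\beta)$ a *rule*, and ask two questions:

1. *Which rules solve every problem (1) when the step sizes are small enough?*
2. *If recent iterates are unavailable, how large can the step sizes be under the best rule?*

Several particular rules are understood. PDHG with extrapolation parameter $\theta$ converges for $\theta>1/2$ [4] and, under a further step restriction, for all $\theta>0$ [5]. It can fail for $\theta=0$ [6]. The forward-reflected-backward method [7] gives a parallel rule. Exact conditions for some short rules on bilinear games are found in [8].

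Concerning delays, [9] treats primal-dual methods under strong convexity, and [10] observes that a unit delay can destroy the extragradient method. The idea of answering a delay with stronger extrapolation appears in online learning [11, 12]. A difference between convex problems and monotone inclusions, similar in spirit to the one found below, is known for Douglas–Rachford splitting [13]. We know of no criterion that covers general rules on nonsmooth problems.

Our contributions are as follows.

- We answer the first question completely (Theorem 1). A rule works if and only if
$$
\Lambda(\omega):=\sum_{i,j}\alpha_i\beta_j\sin\big((1-i-j)\omega\big)\tag{4}
$$
is positive for small $\omega>0$. We also obtain the ergodic gap rate and the sharp exponent of asymptotic regularity.
- We prove that a rule works for all monotone inclusions if and only if its *mean lag* $\delta:=\sum_j j(\alpha_j+\beta_j)$ is zero (Theorem 2). For convex problems, every $\delta<1$ is allowed.
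- We answer the second question up to absolute constants, for both classes of problems (Theorem 3).

## 2 Preliminaries

### 2.1 Notations and definitions

The metrics $\mathbf M,\mathbf\Gamma$ are symmetric positive definite, and $\mathrm{prox}_f^{\mathbf M}(y)=\arg\min_x f(x)+\frac12\|x-y\|_{\mathbf M}^2$. For $c=(x,p)$, put
$$
\mathcal K=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}\partial f&0\\0&\partial g^*\end{bmatrix}+\mathcal K,\qquad
\Pi(c,c')=\mathcal L(x,p')-\mathcal L(x',p).
$$
The saddle points are the zeros of $\mathcal A$. For such a point $c^\star$, the quantity $\Pi(c,c^\star)$ is the generalized Bregman distance studied in [1].

**Definition 1.** A number $L>0$ is *admissible* for a rule if (3) converges to a zero of $\mathcal A$ whenever $\|\mathbf\Gamma^{-1/2}A\mathbf M^{-1/2}\|\le L$ and $\mathrm{zer}\,\mathcal A\ne\emptyset$. This is required in all dimensions and for all starting points $c^{1-J},\dots,c^0$. The number $L$ is *admissible for inclusions* if the same holds with $\partial f,\partial g^*$ replaced by arbitrary maximally monotone operators, and the proximity operators by their resolvents.

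For scalar steps $\mathbf M=I/\tau$ and $\mathbf\Gamma=I/\sigma$, the condition reads $\tau\sigma\|A\|^2\le L^2$. Passing to the variables $\mathbf M^{1/2}x$ and $\mathbf\Gamma^{1/2}p$, we assume from now on that both metrics are the identity.

A *filter* is a Laurent series $\phi=\sum_{j\in\mathbb Z}\phi_j\zeta^j$ with real, exponentially decaying coefficients. It acts on sequences by $(\phi c)^k=\sum_j\phi_jc^{k-j}$. We write
$$
\phi^*(\zeta)=\phi(1/\zeta),\qquad |\phi|_1=\textstyle\sum_j|\phi_j|,\qquad \Delta=1-\zeta.
$$
A filter that vanishes to order $n$ at $\zeta=1$ is $\Delta^n$ times a filter. We parametrize the unit circle by $\zeta=e^{-\mathrm i\omega}$. On it, $\phi^*=\bar\phi$ and $\mathrm{Re}\,\Delta=\frac12|\Delta|^2=1-\cos\omega$. Regarding $\alpha,\beta$ as polynomials, we have
$$
\Lambda(\omega)=\mathrm{Im}(\alpha\beta/\zeta),\qquad \Lambda'(0)=1-\delta.
$$
For sequences, $\langle\cdot|\cdot\rangle$ is the inner product of $\ell^2(\mathbb Z)$, and $\|\cdot\|_q$ is the $\ell^q$ norm.

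### 2.2 The schemes and their filter interpretation

Fix $c^\star\in\mathrm{zer}\,\mathcal A$, and let $r_0=\max_{1-J\le k\le0}\|c^k-c^\star\|$. The functions
$$
\begin{aligned}
F(x)&=f(x^\star+x)-f(x^\star)+\langle A^\top p^\star|x\rangle,\\
G(p)&=g^*(p^\star+p)-g^*(p^\star)-\langle Ax^\star|p\rangle
\end{aligned}
$$
are nonnegative and vanish at $0$. Translating $c^\star$ to the origin replaces $(f,g^*)$ by $(F,G)$, both in (3) and in $\Pi$. Put $\Phi(c)=F(x)+G(p)$.

After this translation, we reset $c^k=0$ for $k\le0$ and move the starting points into an input $e$. Then (3) becomes
$$
w+\mathcal Wc=e,\qquad w^k=(u^k,v^k)\in\partial\Phi(c^k),\qquad
\mathcal W=\begin{bmatrix}\Delta&\beta A^\top\\-\alpha A&\Delta\end{bmatrix},\tag{5}
$$
where $e$ is supported on $1\le k\le J$ and $\|e\|_1\le Cr_0$. Throughout, $C$ denotes constants that depend only on the rule, on a bound $L\ge\|A\|$, and on the auxiliary filters chosen below.

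For any input $e$ vanishing for $k\le0$, the system (5) has exactly one solution vanishing for $k\le0$. It is computed by proximal steps, so $c^k$ is a continuous function of $e^1,\dots,e^k$. Since $\alpha(1)=\beta(1)=1$, we also have
$$
w+\mathcal Kc=e-\mathcal V\Delta c,\tag{6}
$$
where $\mathcal V=(\mathcal W-\mathcal K)/\Delta$ is a matrix polynomial.

### 2.3 A cut-off filter

For integers $n,R\ge1$, define Laurent polynomials by their values on the circle:
$$
\kappa=\Big|\frac1n\sum_{j=0}^{n-1}\zeta^j\Big|^2,\qquad \chi=1-(1-\kappa)^R.\tag{7}
$$

**Lemma 1.** *The following hold.*

(i) *On the circle, $0\le\chi\le1$ and $1-\chi=\mathcal O(\omega^{2R})$. Moreover, $|\chi\Delta|_1\le2^{R+1}/n$.*

(ii) *If $c$ is bounded and $\Delta^Rc\in\ell^2$, then $\Delta c=y+z$ with*
$$
\|y\|_\infty\le2^{R+1}n^{-1}\|c\|_\infty,\qquad \|z\|_2\le n^{R-1}\|\Delta^Rc\|_2.
$$

*Proof.* (i) The coefficients of $\kappa$ are nonnegative, symmetric and supported on $|j|<n$, and they sum to $1$. Hence $1-\kappa=\mathcal O(\omega^2)$ and $0\le1-\kappa\le\min\{1,n|\Delta|\}$. The identity $\Delta\sum_{j<n}\zeta^j=1-\zeta^n$ gives $|\kappa\Delta|_1\le2/n$. Now use $\chi=\kappa\sum_{j<R}(1-\kappa)^j$ and $|1-\kappa|_1\le2$.

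(ii) Take $y=\chi\Delta c$ and $z=(1-\chi)\Delta c$. We have $(1-\chi)\Delta=\psi\Delta^R$ for a Laurent polynomial $\psi$, and $|\psi|\le n^{R-1}$ on the circle. Parseval's identity bounds $z$. ∎

## 3 Convergence analysis based on multipliers

### 3.1 A frequency condition

A *multiplier* is a filter of the form $m=1+\sum_{j\ne0}h_j(1-\zeta^j)$ with all $h_j\ge0$. Equivalently, $m(1)=1$ and all coefficients of $m$ other than the constant one are nonpositive. For a solution of (5), the subgradient inequality gives
$$
\langle u^k|(mx)^k\rangle\ge\langle u^k|x^k\rangle+\sum_jh_j\big(F(x^k)-F(x^{k-j})\big),\tag{8}
$$
and likewise for $(v,p,G)$.

These are the classical multipliers of Zames–Falb and Willems–Brockett [14, 15], applied to optimization algorithms in [17]. Step 2 below is the continuation argument of [16]. The standard stability theorems require a strict frequency inequality. Ours degenerates at $\zeta=1$ to arbitrarily high order, so boundedness needs the separate argument of Step 3.

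**Proposition 1.** *Let $m_1,m_2$ be multipliers, and put*
$$
P_i=\tfrac12(m_i^*\Delta+m_i\Delta^*),\qquad E=m_1^*\beta-m_2\alpha^*.
$$
*Suppose that there are $L,\eta,\eta'>0$ and an integer $R\ge1$ such that, on the circle,*
$$
\tfrac L2|E|+\eta|\Delta|^{2R}\le P_i\le\eta'|\Delta|^{2R},\qquad i=1,2.\tag{9}
$$
*Then $L$ is admissible. If $\|A\|\le L$, every run of (3), written as (5), satisfies*
$$
\|c\|_\infty^2+\|\Delta^Rc\|_2^2+\sum_k\langle w^k|c^k\rangle\le Cr_0^2.\tag{10}
$$
*If $m_1=m_2=1$, then $L$ is also admissible for inclusions.*

*Proof.* Write $mc=(m_1x,m_2p)$.

*Step 1: square-summable solutions.* Suppose that $e,c\in\ell^2$ in (5). Then $w\in\ell^2$, and $0\le\Phi(c^k)\le\langle w^k|c^k\rangle$ shows that $\Phi(c^k)$ is summable. Summing (8) gives $\langle w|mc\rangle\ge\langle w|c\rangle$. By Parseval's identity and (9),
$$
\langle\mathcal Wc|mc\rangle=\langle P_1x|x\rangle+\langle P_2p|p\rangle+\langle Ep|Ax\rangle\ge\eta\|\Delta^Rc\|_2^2.
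$$
Therefore
$$
\langle w|c\rangle+\eta\|\Delta^Rc\|_2^2\le\langle e|mc\rangle.\tag{11}
$$

*Step 2: regularized solutions are square-summable.* Replace $\Phi$ by $\Phi_\varepsilon=\Phi+\frac\varepsilon2\|\cdot\|^2$, so that $\langle w^k|c^k\rangle\ge\varepsilon\|c^k\|^2$. Call $\varepsilon>0$ *good* if every input $e\in\ell^2$ produces $c\in\ell^2$. In that case (11) gives
$$
\|c\|_2\le\bar m\|e\|_2/\varepsilon,\qquad \bar m:=\max_i|m_i|_1\ge1.
$$
Let $\|\cdot\|_{2,T}$ be the $\ell^2$ norm over $k\le T$. We always have $\varepsilon\|c\|_{2,T}\le\|w\|_{2,T}\le\|e\|_2+C\|c\|_{2,T}$. Hence all large $\varepsilon$ are good.

Let $\varepsilon$ be good and $(1-\frac1{2\bar m})\varepsilon\le\varepsilon'\le\varepsilon$. The solution $c$ for $\Phi_{\varepsilon'}$ with input $e$ is also the solution for $\Phi_\varepsilon$ with input $e+(\varepsilon-\varepsilon')c$. Cutting this input off after time $T$ does not change $c^1,\dots,c^T$. Thus
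$$
\|c\|_{2,T}\le\bar m\|e\|_2/\varepsilon+\tfrac12\|c\|_{2,T}\quad\text{for all }T,
$$
and $\varepsilon'$ is good. By iteration, every $\varepsilon>0$ is good.

*Step 3: a uniform bound.* Let $c\in\ell^2$ solve (5) with $\|e\|_1\le Cr_0$. We prove (10) with a constant independent of $\Phi$. Put $S=\|c\|_\infty$ and $S_1=\|\Delta c\|_\infty$. Write $X\approx Y$ when $|X-Y|\le CS(S_1+r_0)$. By (11),
$$
\langle w|c\rangle+\|\Delta^Rc\|_2^2\le Cr_0S.\tag{12}
$$
By (6), $\langle u^k|x^k\rangle\approx-\langle Ax^k|p^k\rangle$ and $\langle v^k|p^k\rangle\approx\langle Ax^k|p^k\rangle$. Both left-hand sides are nonnegative, so
$$
\langle Ax^k|p^k\rangle\approx0\quad\text{and}\quad\Phi(c^k)\approx0\qquad\text{for every }k.\tag{13}
$$

Fix $T$, and let $[y,z]=\sum_{k\le T}\langle y^k|z^k\rangle$. Summing (8) over $k\le T$ gives $[w,mc]\ge-C\sup_k\Phi(c^k)$. Also $[e,mc]\approx0$. Hence
$$
[\mathcal Wc,mc]\le CS(S_1+r_0).\tag{14}
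$$

We evaluate the left-hand side by summation by parts. Let $y,z$ be obtained from $x$, $p$ or $Ax$ by fixed filters. Then, for any fixed filter $\phi$,
$$
[\phi y,z]\approx[y,\phi^*z]-\phi'(1)\langle y^T|z^T\rangle.\tag{15}
$$
Indeed, for $\phi=\zeta^j$, the difference $[\phi y,z]-[y,\phi^*z]$ consists of $|j|$ terms $-\mathrm{sign}(j)\langle y^k|z^{k+j}\rangle$ with $|k-T|\le|j|$. It therefore equals $-j\langle y^T|z^T\rangle$ up to $Cj^2SS_1$. Summing over $j$ gives (15). Note also that $(\psi y)^T=\psi(1)y^T+\mathcal O(S_1)$ for any fixed filter $\psi$.

Apply (15) first with $\phi=m_1^*$, and then with $\phi=m_1^*\Delta$, for which $\phi'(1)=-1$. This gives
$$
[\Delta x,m_1x]\approx[m_1^*\Delta x,x]\approx[P_1x,x]+\tfrac12\|x^T\|^2.
$$
The same holds for $p$. In the two terms containing $A$, all boundary terms are, up to $\approx$, multiples of $\langle Ax^T|p^T\rangle$. They are negligible by (13). Consequently
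$$
[\mathcal Wc,mc]\approx\tfrac12\|c^T\|^2+[P_1x,x]+[P_2p,p]+[Ep,Ax].
$$

By (9), each of $P_1,P_2,E$ has the form $(\Delta^*)^R\psi\Delta^R$. Move $(\Delta^*)^R$ to the other side using (15). The boundary term contains a factor $(\psi\Delta^Ry)^T=\mathcal O(S_1)$, and the remaining sum is at most $C\|\Delta^Rc\|_2^2$ in absolute value. By (12), all three brackets are $\approx0$.

Thus (14) yields $\|c^T\|^2\le CS(S_1+r_0)$ for every $T$, that is, $S\le C(S_1+r_0)$. On the other hand, Lemma 1-(ii) and (12) give
$$
S_1\le2^{R+1}S/n+Cn^{R-1}\sqrt{r_0S}.
$$
Fixing $n$ large, we obtain $S\le Cr_0$. Now (10) follows from (12).

*Step 4: removing the regularization.* Let $e$ be the input of a given run, and let $c_\varepsilon$ be the solution for $\Phi_\varepsilon$ with this input. By Steps 2 and 3, it satisfies (10) uniformly in $\varepsilon$. It is also the solution for $\Phi$ with input $e-\varepsilon c_\varepsilon$. Hence $c_\varepsilon\to c$ and $w_\varepsilon\to w$ termwise as $\varepsilon\to0$. Fatou's lemma gives (10) for $c$.

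*Step 5: convergence.* By (10) and Lemma 1-(ii), $\limsup_k\|(\Delta c)^k\|\le Cr_0/n$ for every $n$. So $(\Delta c)^k\to0$. By (6), the elements $w^k+\mathcal Kc^k\in\mathcal Ac^k$ tend to $0$. Since $\mathcal A$ has a closed graph, any cluster point $\bar c$ of the bounded sequence $c$ is a zero of $\mathcal A$.

Finally, apply (10) with $c^\star=\bar c$, restarting the scheme at late times along a subsequence that converges to $\bar c$. The corresponding $r_0$ tend to $0$, so $c^k\to\bar c$.

If $m_1=m_2=1$, no function values are needed. The proof then uses only $\langle u^k|x^k\rangle\ge0$, $\langle v^k|p^k\rangle\ge0$, continuity of the resolvents and closedness of the graph. It applies to maximally monotone operators, regularized by adding $\varepsilon I$. ∎

### 3.2 The ergodic primal-dual gap and asymptotic regularity

**Corollary 1.** *Assume (9) and $\|A\|\le L$, and let $\hat c^k=\frac1k\sum_{j=1}^kc^j$. Then the following hold.*

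(i) [Gap] *For every $c'\in\mathrm{dom}f\times\mathrm{dom}\,g^*$,*
$$
\Pi(\hat c^k,c')\le\frac{Cr_0\,(r_0+\|c'-c^\star\|)}{k}.
$$
*In particular, $0\le\Pi(\hat c^k,c^\star)\le Cr_0^2/k$.*

(ii) [Asymptotic regularity] $\min_{1\le j\le k}\|c^{j+1}-c^j\|\le Cr_0\,k^{-1/(2R)}$.

*Proof.* (i) In translated coordinates,
$$
\Pi(c^j,c')=\Phi(c^j)-\Phi(c')-\langle\mathcal Kc^j|c'\rangle\le\langle w^j|c^j\rangle-\langle w^j+\mathcal Kc^j|c'\rangle.
$$
Sum over $j$. The first terms contribute at most $Cr_0^2$, by (10). By (6), the sum of the vectors $w^j+\mathcal Kc^j$ telescopes, and its norm is at most $Cr_0$. Convexity of $\Pi(\cdot,c')$ completes the proof.

(ii) By Lemma 1-(ii), the minimum is at most $Cr_0(n^{-1}+n^{R-1}k^{-1/2})$. Take $n=\lceil k^{1/(2R)}\rceil$. ∎

## 4 The rules that solve all convex problems

### 4.1 The scalar problem

Take $N=M=1$, $f=g^*=0$ and $A=s>0$. If $\zeta\ne0$ solves
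$$
(1-\zeta)^2+s^2\alpha(\zeta)\beta(\zeta)=0,\tag{16}
$$
then $\mathcal W(\zeta)$ is singular. Hence (3) has a complex solution $c^k=\zeta^{-k}c^0$ with $c^0\ne0$, whose real and imaginary parts are runs of the scheme. Since $\zeta\ne1$, at least one of them fails to converge when $|\zeta|\le1$.

**Lemma 2.** *As $s\downarrow0$, equation (16) has a root $\zeta=e^{-\mathrm i(\xi+\mathrm i\upsilon)}$, with $\xi,\upsilon$ real, such that*
$$
\xi=s(1+o(1)),\qquad \log|\zeta|=\upsilon=\tfrac12\xi\Lambda(\xi)(1+o(1)).
$$

*Proof.* Put $\zeta=e^{-\mathrm i\omega}$ with $\omega$ complex. Then $(1-\zeta)^2=-4\zeta\sin^2(\omega/2)$, so (16) holds if
$$
s=\varphi(\omega):=2\sin(\omega/2)\,(\alpha\beta/\zeta)^{-1/2}.
$$
The function $\varphi$ is analytic near $0$, with $\varphi(0)=0$ and $\varphi'(0)=1$. Let $\xi+\mathrm i\upsilon=\varphi^{-1}(s)$. Taking imaginary parts gives $0=\mathrm{Im}\,\varphi(\xi)+\upsilon(1+o(1))$. For real $\xi$, we have $\mathrm{Im}\,\varphi(\xi)=-\frac12\xi\Lambda(\xi)(1+o(1))$. ∎

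### 4.2 Construction of the multipliers

The function $\Lambda$ is odd and analytic. It is therefore positive for small $\omega>0$ exactly when
$$
\Lambda(\omega)=\Lambda_0\,\omega^{2R-1}+\mathcal O(\omega^{2R+1})\quad\text{for some }R\ge1,\ \Lambda_0>0.\tag{17}
$$

**Lemma 3.** *If (17) holds, there are multipliers satisfying (9), with the same $R$ and some $L>0$.*

*Proof.* We first cancel the coupling, then make the $P_i$ positive on the whole circle, and finally correct the signs of the coefficients.

Define
$$
\tilde m_1=\frac{1+\zeta}4\Big(\alpha\alpha^*+\frac{\alpha\beta}\zeta\Big),\qquad
\tilde m_2=\frac{1+\zeta}4\Big(\beta\beta^*+\frac{\alpha\beta}\zeta\Big).
$$
Direct computation, using $(1+\zeta^{-1})\Delta=2\mathrm i\sin\omega$, gives
$$
\tilde m_i(1)=1,\qquad \tilde m_1^*\beta=\tilde m_2\alpha^*,\qquad \mathrm{Re}(\tilde m_i^*\Delta)=\tfrac12\Lambda(\omega)\sin\omega.
$$

Next, with $\chi$ as in (7), put $d_i=\chi(\tilde m_i-1)$ and $\hat m_i=1+d_i$. Then
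$$
\mathrm{Re}(\hat m_i^*\Delta)=(1-\chi)(1-\cos\omega)+\tfrac12\chi\,\Lambda(\omega)\sin\omega,\tag{18}
$$
$$
\hat m_1^*\beta-\hat m_2\alpha^*=(1-\chi)(\beta-\alpha^*).\tag{19}
$$
Choose $\omega_0\in(0,\pi)$ such that $\Lambda>0$ on $(0,\omega_0]$. For $0<|\omega|\le\omega_0$, the expression (18) is a convex combination of two positive numbers. For $\omega_0\le|\omega|\le\pi$, Lemma 1-(i) shows that $\chi\to0$ uniformly as $n\to\infty$, so (18) is positive there for large $n$. Since $\Delta$ divides $\tilde m_i-1$, the same lemma gives $|d_i|_1=\mathcal O(1/n)$.

Fix $n$ so large that (18) is positive for all $\zeta\ne1$ on the circle, and $|d_i|_1\le1/10$. As $\omega\to0$, the expression (18) is asymptotic to $\frac12\Lambda_0\omega^{2R}$. Hence it lies between two positive multiples of $|\Delta|^{2R}$ on the whole circle. The expression (19) is $\mathcal O(|\Delta|^{2R})$.

Finally, let $q$ be the Laurent polynomial whose $j$th coefficient is the largest of the four numbers $|d_{i,\pm j}|$. Its coefficients are symmetric and nonnegative, and $q(1)\le2/5$. The filter
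$$
\rho=\frac q{1-q}=\sum_{j\ge1}q^j
$$
also has symmetric nonnegative coefficients, and $\rho(1)\le2/3$. Coefficient by coefficient,
$$
d_i-\rho d_i\le q+\rho q=\rho.
$$
Thus all coefficients of $(1-\rho)\hat m_i=1-\rho+d_i-\rho d_i$ other than the constant one are nonpositive, and
$$
m_i:=\frac{1-\rho}{1-\rho(1)}\,\hat m_i
$$
is a multiplier. The factor in front of $\hat m_i$ is the same for $i=1,2$, and it is real, bounded and at least $1$ on the circle. The functions $P_i$ and $E$ are (18) and (19) times this factor. Hence (9) holds for small $L$. ∎

### 4.3 The convergence test

**Theorem 1** (Convergence on convex problems). *For any rule, the following are equivalent.*

(i) *Some $L>0$ is admissible.*

(ii) *For all small $s>0$, the scheme converges from every start on $\min_{x\in\mathbb R}\max_{p\in\mathbb R}sxp$.*

(iii) *$\Lambda(\omega)>0$ for all small $\omega>0$.*

*In this case Corollary 1 holds, with $R$ given by (17) and with $L,C$ depending only on the rule. The exponent $1/(2R)$ cannot be improved.*

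*Proof.* Clearly (i) implies (ii). If (iii) fails, then $\Lambda\le0$ on some interval $(0,\omega_0)$, by analyticity. Lemma 2 then gives a root with $|\zeta|\le1$ for every small $s$, so (ii) fails. If (iii) holds, Lemma 3 and Proposition 1 give (i), and Corollary 1 applies.

For sharpness, regard the complex solution from Lemma 2 as a run in $\mathbb R^2\times\mathbb R^2$ with $A=sI_2$. Take $s=k^{-1/(2R)}$ with $k$ large, so that $\upsilon=\mathcal O(1/k)$. For all $j\le k$,
$$
\|c^{j+1}-c^j\|=|\zeta^{-1}-1|\,e^{-j\upsilon}\|c^0\|\ge C^{-1}r_0\,k^{-1/(2R)}.\qquad∎
$$

**Remark 1.** The test depends only on the product $\alpha\beta$, so it does not matter on which side a delay or an extrapolation is placed. All rules with $\delta<1$ pass, and all rules with $\delta>1$ fail. At $\delta=1$, both outcomes occur.

**Remark 2.** The Lagrangian and hybrid forms of [1] become instances of (1) once the minimized variables and the maximized variables are grouped. The convergence statement and the gap bound therefore apply to them, with one rule acting on the two groups.

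### 4.4 Connections to existing algorithms

The vector $2x^k-x^{k-1}$ in (2) is the linear prediction of the missing iterate $x^{k+1}$. Polynomial prediction from the last $n$ iterates corresponds to $\alpha=1-\Delta^n$ and $\beta=\zeta$. The two steps remain parallel for every $n$.

**Corollary 2.** *The following hold.*

(i) *The scheme (2) and its mirror image have exponentially divergent runs on the scalar problem, for every $s>0$.*

(ii) *Polynomial prediction from $n$ iterates has an admissible $L$ if and only if $n\equiv0$ or $3\pmod4$.*

*Proof.* (i) With $z=1/\zeta$, equation (16) becomes $z(z-1)^2+s^2(2z-1)=0$ for both schemes. The cubic equals $-s^2$ at $z=0$ and $s^6$ at $z=s^2$, so it has a root in $(0,s^2)$. The product of its roots is $s^2$. Hence another root has modulus greater than $1$.

(ii) Since $\Delta=2\sin(\omega/2)e^{\mathrm i(\pi-\omega)/2}$, we have
$$
\Lambda(\omega)=-\big(2\sin(\omega/2)\big)^n\sin\big(n(\pi-\omega)/2\big).
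$$
Apply Theorem 1. ∎

Thus (2) is repaired by reading $3x^k-3x^{k-1}+x^{k-2}$, whereas the higher-order prediction from five iterates fails again. The same pattern modulo $4$ is known for the stability of Adams–Bashforth methods on linear oscillators [18]. Here it governs all problems (1).

Table 1 collects some examples. Its last column follows from Theorem 2 below.

**Table 1.** Existence of an admissible $L$

| scheme | $\alpha$ | $\beta$ | $\delta$ | convex problems | inclusions |
|---|---|---|---|---|---|
| PDHG with parameter $\theta$ | $1+\theta\Delta$ | $\zeta$ | $1-\theta$ | iff $\theta>0$ | iff $\theta=1$ |
| forward-reflected-backward | $1-\Delta^2$ | $1-\Delta^2$ | $0$ | yes | yes |
| scheme (2) | $1-\Delta^2$ | $\zeta$ | $1$ | no | no |
| (2) with $x^k+\theta(x^k-x^{k-1})$ | $\zeta(1+\theta\Delta)$ | $\zeta$ | $2-\theta$ | iff $\theta>1$ | iff $\theta=2$ |
| (2) with quadratic prediction | $1-\Delta^3$ | $\zeta$ | $1$ | yes | no |

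## 5 Monotone inclusions and long delays

### 5.1 The rules that solve all monotone inclusions

**Lemma 4.** *If $L$ is admissible for inclusions, then $L\,|\mathrm{Im}\sqrt{\alpha\beta}|\le1-\cos\omega$ on the circle.*

*Proof.* Suppose that the inequality fails at some $\zeta$, necessarily different from $1$. Then there is $y\in\mathbb C$ with $y^2=-\alpha(\zeta)\beta(\zeta)$ and $L\,\mathrm{Re}\,y>\mathrm{Re}(1-\zeta)>0$.

On $\mathbb C=\mathbb R^2$, take $A=LI_2$, and let both operators be multiplication by $Ly-(1-\zeta)$. They are linear and monotone, hence maximally monotone. For a sequence $c^k=\zeta^{-k}(x,p)$, the scheme reduces to
$$
yx+\beta(\zeta)p=0,\qquad yp-\alpha(\zeta)x=0.
$$
The nonzero solution $(x,p)=(y,\alpha(\zeta))$ gives a run that does not converge. ∎

**Theorem 2** (Convergence on inclusions). *A rule has an $L>0$ that is admissible for inclusions if and only if $\delta=0$. In that case, every $L>0$ with*
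$$
L\sup_{|\zeta|=1,\ \zeta\ne1}\frac{|\beta-\alpha^*|}{|\Delta|^2}<1
$$
*is admissible for inclusions.*

*Proof.* We have $|\mathrm{Im}\sqrt{\alpha\beta}|=\frac12|\delta\omega|+\mathcal O(\omega^2)$, so Lemma 4 forces $\delta=0$. Conversely, if $\delta=0$, then $\beta-\alpha^*$ vanishes to second order at $1$, and the supremum is finite. Apply Proposition 1 with $m_1=m_2=1$ and $R=1$. ∎

### 5.2 The best step size under a prescribed delay

Suppose that communication forces $\alpha_j=0$ for $j<D_1$ and $\beta_j=0$ for $j<D_2$. We call $D=D_1+D_2\ge1$ the *round-trip delay*. Sequential updates have $D=1$, and parallel updates have $D=2$. Let $L_{\rm cvx}$ be the supremum of the admissible $L$ over all such rules, of any length. Define $L_{\rm inc}$ likewise for inclusions.

**Theorem 3** (The price of delay). *For all $D_1,D_2$,*
$$
\frac1{2D}\le L_{\rm cvx}\le\frac2D,\qquad\qquad \frac2{D(D+1)}\le L_{\rm inc}\le\frac{39}{D^2}.
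$$
*More precisely, for $\theta\ge D$, the rule $\alpha=\zeta^{D_1}(1+\theta\Delta)$, $\beta=\zeta^{D_2}$ admits every*
$$
0<L<\frac{2(1+\theta-D)}{\theta(\theta+1)}.\tag{20}
$$
*For $\theta=D$, these $L$ are also admissible for inclusions.*

*Proof.* *Lower bounds.* Put $\mu=(\theta-D)/2$ and $m_1=m_2=1+\mu\Delta$. Then $P_i=(\frac12+\mu)|\Delta|^2$. Using $\Delta+\Delta^*=|\Delta|^2$, we find
$$
\begin{aligned}
\zeta^{D_1}E&=(1+\mu\Delta^*)\zeta^D-(1+\mu\Delta)(1+\theta\Delta^*)\\
&=(\zeta^D-1+D\Delta)+\mu\Delta^*(\zeta^D-1)-(D+\mu+\mu\theta)|\Delta|^2.
\end{aligned}
$$
Since $\zeta^D-1+D\Delta=\Delta\sum_{j<D}(1-\zeta^j)$ and $|1-\zeta^j|\le j|\Delta|$,
$$
|E|\le\Big(\frac{D(D-1)}2+\mu D+D+\mu+\mu\theta\Big)|\Delta|^2=\frac{\theta(\theta+1)}2|\Delta|^2.
$$
Hence (20) implies (9) with $R=1$. The choice $\theta=2D$ gives the bound for $L_{\rm cvx}$. The choice $\theta=D$ has $m_i=1$, and gives the bound for $L_{\rm inc}$.

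*Upper bound for convex problems.* Let $L$ be admissible. Then (16) has no root with $|\zeta|<1$ for any $s\in(0,L]$. So the analytic function $h=L^2\alpha\beta/\Delta^2$ omits $(-\infty,-1]$ on the open unit disc.

The principal root $\psi=\sqrt{1+h}$ therefore has positive real part, and $\psi=1+\mathcal O(\zeta^D)$. By the Schwarz lemma, $|\psi-1|\le|\zeta|^D|\psi+1|$. In particular,
$$
\psi(t)\le\frac{1+t^D}{1-t^D},\qquad 0<t<1.
$$
Multiplying by $1-t$ and letting $t\uparrow1$ gives $L\le2/D$.

*Upper bound for inclusions.* Let $L$ be admissible for inclusions. Put $\gamma=\alpha\beta=\sum_{j\ge D}\gamma_j\zeta^j$ and $\nu=1-\cos\omega$. By Lemma 4,
$$
|\gamma|-\mathrm{Re}\,\gamma\le2\nu^2/L^2,\qquad |\mathrm{Im}\,\gamma|\le2\nu|\gamma|^{1/2}/L.\tag{21}
$$
Write $\int$ for the mean over the circle, and take $\kappa$ from (7) with $n=\lceil D/4\rceil$. Then $\nu\kappa\le2/n^2$ and $\int\kappa^2\le\int\kappa=1/n$. The degree of $\kappa^4$ is $4n-4<D$, so $\int\kappa^4\,\mathrm{Re}\,\gamma=0$. The first inequality in (21) gives
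$$
\int\kappa^4|\gamma|\le\frac2{L^2}\int\kappa^4\nu^2\le\frac8{L^2n^5}.
$$

The sine polynomial $t(\omega)=\kappa^3\sin n\omega$ has degree $4n-3\le D$, and $t'(0)=n$. Fejér's identity $\int(1-\cos j\omega)/\nu=|j|$ implies
$$
\int\frac{\sin i\omega\,\sin j\omega}{\nu}=\min\{i,j\},\qquad i,j\ge1.
$$
Since $\sum_{j\ge D}\gamma_j=1$, it follows that $\int t\,\mathrm{Im}\,\gamma/\nu=-t'(0)=-n$. The second inequality in (21) and the Cauchy–Schwarz inequality now give
$$
n\le\frac2L\int\kappa^3|\gamma|^{1/2}\le\frac2L\Big(\int\kappa^2\Big)^{1/2}\Big(\int\kappa^4|\gamma|\Big)^{1/2}\le\frac{4\sqrt2}{L^2n^3}.
$$
Thus $L\le2^{5/4}n^{-2}\le39/D^2$. ∎

**Remark 3.** The choice $\theta=D$ compensates the delay exactly, as Theorem 2 requires for inclusions. On convex problems one may compensate it twice over, with $\theta=2D$. This two-term rule is within a factor $4$ of the best rule of any length.

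## 6 Concluding remarks

Ignoring $x^{k+1}$ is not in itself what makes (2) fail. The cause is the sign of $\Lambda$ near zero, and a single bilinear problem detects this sign for every rule. Rules with $\delta\ne0$ can pass the test although they fail on monotone inclusions. Their convergence therefore cannot follow from a proximal point analysis that uses only the monotonicity of $\mathcal A$.

Theorem 1 decides whether an admissible step size exists. It does not identify the largest one, and we have not determined the optimal constants in Theorem 3. The bounds there concern fixed rules, and do not apply to methods that idle until fresh data arrive. Time-varying delays, and hybrid schemes with a different rule on each coupling, are also not covered.
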